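# Optimal Exploration Decay for Model-Free Policy Gradient in Undiscounted LQR with Sharp Noise-to-Signal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast exploration should decay within a rollout when policy gradient (PG) is applied to the undiscounted linear quadratic regulator (LQR). A finite objective requires summable exploration variances. We first show that this budget forces the noise-to-signal ratio of the score-function estimator to grow with the closed-loop horizon $h$. We then identify all growth rates attainable on bounded sets of gains, for every stabilizable plant with a nonzero input matrix. Without a baseline, a nondecreasing rate $\phi(h)$ is attainable if and only if $\sum_h\phi(h)^{-2}<\infty$. With a state-independent baseline, the condition becomes $\sum_h(h\phi(h))^{-1}<\infty$. In particular, exploration of size $t^{-\alpha}$ has finite cost for $\alpha>1/2$, but the plain estimator has finite variance only for $\alpha>3/4$. Finally, we give a critic-free PG algorithm that avoids both barriers. With high probability it keeps all gains stabilizing and reaches accuracy $\epsilon$ from initial cost $J_0$ in $\widetilde O(\log J_0+1/\epsilon)$ rollouts.

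## 1 Introduction

The linear quadratic regulator (LQR) is the standard test case for reinforcement learning in continuous control. Its optimal policy is a linear feedback determined by a Riccati equation (Anderson and Moore, 2007), and a noiseless plant can be identified exactly from finitely many transitions. The reason to study model-free policy gradient (PG) on this problem is that its behavior can be understood precisely.

Fazel et al. (2018) proved global convergence of PG for LQR through gradient dominance. Later work improved the dependence on the accuracy $\epsilon$ for zeroth-order methods (Malik et al., 2020; Mohammadi et al., 2020; Li and Xie, 2026) and actor-critic methods (Ju et al., 2022). Moghaddam et al. (2024) obtained $\widetilde O(1/\epsilon)$ rollouts for discounted LQR without a critic and without replaying initial states. These bounds use constants taken over the initial sublevel set, which grow at least polynomially with the initial cost. Receding-horizon PG needs no initial gain, but it does not keep its iterates stabilizing (Moghaddam et al., 2025).

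Sharma and Sivaranjani (2026) brought the score-function estimator of Williams (1992) to the undiscounted problem. Their wrapper policy adds Gaussian input noise of size $\sigma_t=\sigma/(t+1)$, which keeps the cost finite and preserves the optimal gain. They treat the quality of the estimator as an assumption. However, the score is divided by $\sigma_t$, so the decay that controls the cost also amplifies the gradient noise. We therefore ask: *how fast should exploration decay, and how much gradient noise does a finite exploration budget force?*

The closest variance analyses concern constant exploration over a finite horizon. Preiss et al. (2019) give a general upper bound and a scalar lower bound, which differ in their dependence on the horizon and the stability margin. Han and Yang (2026) give an exact procedure for computing the noise-to-signal ratio, together with upper bounds. Neither considers the choice of a schedule. Our contributions are the following.

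- **All attainable noise-to-signal rates.** We prove two integral tests, one for the estimator of Sharma and Sivaranjani and one for its version with a baseline. They place the barriers at $\sqrt h$ and $\log h$, whereas the schedule $\sigma/(t+1)$ gives order $h$. The upper bounds hold uniformly up to the stability boundary, including near repeated and defective closed-loop eigenvalues. They rest on a horizon-weighted form of gradient dominance.
- **Logarithmic dependence on the initial cost.** We show that the barriers can be avoided by exploring for one step, adapting the exploration covariance, and changing the preconditioner. The resulting first-order algorithm has a universal step size. To our knowledge, it is the first critic-free PG method with stabilizing iterates whose rollout count is polylogarithmic in the initial cost.

**Organization.** Section 2 states the problem, and Section 3 answers the question about schedules. Section 4 presents the algorithm, and Section 5 gives its guarantees. All proofs are in Appendix A.

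**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The spectral radius is $\rho(\cdot)$, and $\oint$ is the average over the unit circle. The symbols $\lesssim$ and $\asymp$ hide constants that depend on $(A,B,Q,R,\mathcal D)$. For the results of Section 3 they may also depend on the schedule and the radius $r$. Unless stated otherwise, they do not depend on the gain, the time index or the rollout length.

## 2 Problem Formulation

The plant and the stage cost are
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0\sim\mathcal D,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $Q,R\succ0$. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $B\ne0$. The law $\mathcal D$ has a density and sub-Gaussian tails.

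In particular, $\Sigma_0:=\mathbb E[x_0x_0^\top]\succ0$. Let $F_K=A+BK$ and $\mathcal S=\{K:\rho(F_K)<1\}$. For $K\in\mathcal S$, define
$$P_K=Q+K^\top RK+F_K^\top P_KF_K,\qquad E_K=RK+B^\top P_KF_K,\qquad M_K=R+B^\top P_KB,$$
and $S_K(X)=\sum_{j\ge0}F_K^jX(F_K^j)^\top$. The LQR cost $J_\mu(K)=\operatorname{tr}(P_K\Sigma_0)$ has minimizer $K^*$ and minimum $J_\mu^*$, and $P_K\succeq P_{K^*}$. We use two facts from Fazel et al. (2018, Lemmas 1 and 11):
$$\nabla_K\operatorname{tr}(P_KX)=2E_KS_K(X),\qquad J_\mu(K)-J_\mu^*\le\|S_{K^*}(\Sigma_0)\|\operatorname{tr}(E_K^\top M_K^{-1}E_K).\tag{1}$$

A *schedule* is a sequence $v_t=\sigma_t^2>0$, chosen independently of $K$, whose tails $s_t=\sum_{j\ge t}v_j$ are finite. The wrapper policy applies
$$u_t=Kx_t+\varepsilon_t,\qquad \varepsilon_t=\sigma_tz_t,$$
where the $z_t\sim\mathcal N(0,I)$ are independent of each other and of $x_0$. Any other fixed covariance for $z_t$ can be absorbed into the input coordinates. As in Sharma and Sivaranjani (2026), the expected total cost is
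$$J_\pi(K)=\operatorname{tr}(P_KW)+s_0\operatorname{tr}R,\qquad W=\Sigma_0+s_0BB^\top.$$
Hence $\nabla J_\pi(K)=2E_K\Sigma_K$, where $\Sigma_K=S_K(W)=\sum_t\mathbb E[x_tx_t^\top]$. The objective depends on the schedule only through $s_0$, so it cannot tell us how to spread that budget over time.

## 3 Exploration Schedules and Gradient Noise

We first define the noise-to-signal ratio and bound it from below for every schedule. We then prove matching upper bounds and deduce the attainable rates.

### 3.1 Noise-to-Signal Ratio

For a rollout of length $H$, the score-function estimator with baseline $(b_t)$ is
$$G_H=\sum_{t<H}q_t\,(C_{t,H}-b_t),\qquad q_t=\frac{z_tx_t^\top}{\sigma_t},\qquad C_{t,H}=\sum_{j=t}^{H-1}c_j.\tag{2}$$
We compare three baselines.

- The *plain* estimator has $b_t=0$. This is the estimator of Sharma and Sivaranjani.
- The *paired* estimator takes $b_t$ to be the cost-to-go $C'_{t,H}$ of a second, independent rollout, in the spirit of Kool et al. (2019). It needs no critic.
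- The *exact-critic* estimator has $b_t=x_t^\top P_Kx_t+(s_t-s_H)\operatorname{tr}M_K$. It requires the model and serves as a benchmark.

In each case $\mathbb E[G_H]\to\nabla J_\pi(K)$ as $H\to\infty$. We measure gradients in the natural PG norm $\|G\|_K=\|G\Sigma_K^{-1/2}\|_F$ and set
$$\Lambda_K^2=1+\|\nabla J_\pi(K)\|_K^2,\qquad \nu(K)=\limsup_{H\to\infty}\frac{\mathbb E\|G_H\|_K^2}{\Lambda_K^2}.$$
The added $1$ removes the singularity at $K^*$. Away from $K^*$, the ratio $\nu(K)$ is the order of the batch size needed for constant relative mean-square error.

The *horizon* of a gain is $h(K)=1/(1-\rho(F_K)^2)$. Fix any radius $r\ge r_0$, where $r_0$ is a constant of the plant given in Appendix A(i). For integers $h$, let
$$\bar\nu(h)=\sup\{\nu(K):K\in\mathcal S,\ \|K\|\le r,\ h(K)\le h\}.$$
For a controllable single-input plant, $\mathcal S$ is bounded, so a large $r$ covers all stabilizing gains. With several inputs the radius cannot be dropped, as an example in Appendix A(i) shows.

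### 3.2 Cost of Summable Exploration

The following result applies to all schedules, monotone or not.

**Theorem 2 (Lower Bounds).**

(a) For every large integer $h$ there is a gain $K_h$ with $\|K_h\|\le r_0$ and $h(K_h)=h$ such that, for every baseline independent of the rollout,
$$\nu(K_h)\gtrsim\Big(\sum_{t=h}^{2h-1}v_t\Big)^{-1}.$$

(b) If $\sum_ts_t^2=\infty$, then the plain estimator has $\nu(K)=\infty$ at every $K\in\mathcal S$.

Part (a) penalizes fast decay, since every time scale needs its own share of the budget. The baseline in (a) may depend on the plant and on $K$. Part (b) penalizes slow decay, since each score is multiplied by the cost of all future exploration. Both proofs also apply with the Frobenius norm in place of $\|\cdot\|_K$.

### 3.3 Matching Upper Bounds

Near a defective closed-loop eigenvalue, signal and noise both grow like high powers of $h$. Bounding them separately in terms of $h$ is too crude. We instead bound the cost that remains at time $t$ by the gradient itself.

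**Theorem 3 (Horizon-Weighted Gradient Dominance).** There is $\eta>0$, depending only on $n$, such that for all $K\in\mathcal S$ with $\|K\|\le r$ and all $t\ge0$,
$$\|P_K^{1/2}F_K^t\|_F^2\lesssim\frac{\Lambda_K}{\sqrt{t+1}}\,e^{-\eta t/h(K)}.$$

At $t=0$, this bounds the cost linearly in the gradient norm. For $t>0$, it says that cost which persists until time $t$ forces a gradient that is larger by a factor $\sqrt t$.

Let $\ell_t=1/((t+1)v_t)$. We call a schedule *regular* if $\ell_t$ is nondecreasing and $\sup_t\ell_{2t+1}/\ell_t<\infty$.

**Theorem 4 (Noise-to-Signal Law).** For every regular schedule and all large $h$:

(a) the paired estimator has $\bar\nu(h)\asymp\ell_h$;

(b) the plain estimator has $\bar\nu(h)\asymp\ell_h$ if $\sum_t\ell_t^{-2}<\infty$, and $\bar\nu(h)=\infty$ otherwise;

(c) the exact-critic estimator has $\bar\nu(h)\lesssim1$.

### 3.4 Attainable Rates

Let $\phi:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. We call $\phi$ *attainable* for an estimator if some schedule, regular or not, gives $\bar\nu(h)=O(\phi(h))$ as $h\to\infty$. The next theorem is our main result.

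**Theorem 5 (Integral Tests).**

(a) The rate $\phi$ is attainable for the plain estimator if and only if $\displaystyle\sum_h\frac1{\phi(h)^2}<\infty$.

(b) The rate $\phi$ is attainable for the paired estimator if and only if $\displaystyle\sum_h\frac1{h\,\phi(h)}<\infty$. No baseline independent of the rollout attains any further rate.

In both cases, an attainable rate is attained by the schedule
$$\sigma_t=\frac1{t+1}\Big(\sum_{i=1}^{t+1}\frac1{\phi(i)}\Big)^{1/2}.\tag{3}$$

Neither the tests nor the schedule (3) depend on the plant. The plain estimator attains $\sqrt h\log h$ but not $\sqrt{h\log h}$. The paired estimator attains $\log^2h$ but not $\log h$. In view of Theorem 4(c), the price of doing without a critic is unbounded, but only slightly more than logarithmic.

**Corollary 6 (Power Laws).** Let $\sigma_t=\sigma(t+1)^{-\alpha}$ with $\alpha>1/2$, which is exactly the range of finite cost. Then $\bar\nu(h)$ has the following order.

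| Exponent | Plain | Paired |
|---|---|---|
| $1/2<\alpha\le3/4$ | $\infty$ | $h^{2\alpha-1}$ |
| $\alpha>3/4$ | $h^{2\alpha-1}$ | $h^{2\alpha-1}$ |

In particular, the schedule $\sigma/(t+1)$ has $\bar\nu(h)\asymp h$.

## 4 Model-Free Policy Gradient with One-Step Exploration

The lower bounds concern the estimator (2), which must probe every time scale because it targets $\nabla J_\pi$. We now construct a first-order update that does not have this requirement. In Sections 4 and 5 we use the customary normalization $\Sigma_0=I$.

### 4.1 Scores and Estimators

We spend the whole budget at the first step, as in the inner loop of Moghaddam et al. (2025). For an invertible $L\in\mathbb R^{m\times m}$ and $z\sim\mathcal N(0,I)$, apply
$$u_0=Kx_0+Lz,\qquad u_t=Kx_t\quad(t\ge1).\tag{4}$$
The expected cost is $J_\pi(K,L)=J_\mu(K)+\operatorname{tr}(L^\top M_KL)$. We minimize the regularized logarithmic cost
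$$\Phi(K,L)=\log J_\pi(K,L)-\kappa\log\det(LL^\top),\qquad\kappa=\frac1{2m}.$$
The search directions for $K$ and $L$ are built from
$$Z=L^\top E_K/J_\pi,\qquad Y=L^\top M_KL/J_\pi-\kappa I.$$
Let an overline denote the average over $N$ independent rollouts of length $H$, and write $C=C_{0,H}$. Our estimates are
$$\widehat Z=\frac{\overline{C\,zx_0^\top}}{2\overline C},\qquad\widehat Y=\frac{\overline{C\,(zz^\top-I)}}{2\overline C}-\kappa I,\qquad\widehat\Sigma=\overline{\textstyle\sum_{t<H}x_tx_t^\top}.\tag{5}$$

### 4.2 Policy Gradient Algorithm

**Algorithm 1 (PG with One-Step Exploration).**

*Input:* $K_0\in\mathcal S$, $L_0=I$, step size $\zeta$, update count $T$, batch sizes $N_k$, rollout lengths $H_k$.

For $k=0,\dots,T-1$:

1. Collect $N_k$ rollouts of length $H_k$ under (4) with $(K_k,L_k)$, and form (5).
2. If $\|\widehat Z\|_F\ge8m\|\widehat Y\|_F$, set $K_{k+1}=K_k-\zeta L_k\widehat Z\widehat\Sigma^{-1}$ and $L_{k+1}=L_k$.
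3. Otherwise, set $K_{k+1}=K_k$ and $L_{k+1}=L_k\exp(-\zeta\widehat Y/2)$.

*Output:* $K_T$.

The matrix $E_K$ is already the natural gradient direction, so Step 2 divides by the state covariance a second time. This is what makes a universal step size safe. Entropy-regularized covariance adaptation is familiar in linear-quadratic control (Giegrich et al., 2022; Bhole et al., 2026). The multiplicative form of Step 3 is that of Glasmachers et al. (2010).

## 5 Optimality, Convergence, and Sample Complexity

We first show that $\Phi$ is gradient dominated on its whole domain, and then bound the number of rollouts.

### 5.1 Optimality

**Theorem 7 (Uniform Gradient Dominance).** The function $\Phi$ attains a minimum $\Phi^*$. For every $K\in\mathcal S$ and every invertible $L$,
$$\tfrac12\log\frac{J_\mu(K)}{J_\mu^*}\le\Phi-\Phi^*,\qquad\min\{1,\Phi-\Phi^*\}\lesssim\|Z\|_F^2+\|Y\|_F^2.$$

### 5.2 Finite-Time Convergence and Sample Complexity

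**Theorem 8 (Logarithmic Dependence on the Initial Cost).** There is an absolute constant $\zeta>0$ with the following property. Let $K_0\in\mathcal S$, $J_0\ge\max\{2,J_\mu(K_0)\}$ and $\epsilon,\delta\in(0,1/2)$. There are parameters with
$$T\lesssim\log\frac{J_0}\epsilon,\qquad\sum_{k<T}N_k\lesssim\Big(\log J_0+\frac1\epsilon\Big)\log^5\frac{2T}\delta,$$
such that, with probability at least $1-\delta$, all gains of Algorithm 1 are stabilizing and $J_\mu(K_T)-J_\mu^*\le\epsilon$. The total number of transitions satisfies
$$\sum_{k<T}N_kH_k\lesssim\Big(J_0^2\log J_0+\frac1\epsilon\log\frac1\epsilon\Big)\log^5\frac{2T}\delta.$$

The theorem needs no bound on $\|K_0\|$ and no assumption on the estimator, and it leaves no residual error due to exploration. As in earlier analyses, the parameters depend on constants of the plant. Only the rollout count is logarithmic in $J_0$, because slow closed loops still require long rollouts.

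## 6 Conclusion

We characterized the gradient noise that summable exploration forces in undiscounted LQR. The plain score-function estimator faces a square-root barrier in the closed-loop horizon. A state-independent baseline lowers it to a logarithmic barrier, and an exact critic removes it. A different first-order update avoids both barriers and needs a number of rollouts that is logarithmic in the initial cost, up to iterated logarithms. Schedules that adapt to the observed states within a rollout are not covered by our lower bounds and remain to be studied.

## Appendix A. Proofs

We drop the subscript $K$ when the gain is fixed.

### (i) Proof of Theorem 2

For a unit vector $w$, write $y_t=w^\top x_t$, and let $z_{t,1}$ be the first coordinate of $z_t$. Set
$$g=e_1^\top G_Hw=\sum_{t<H}\sigma_t^{-1}z_{t,1}\,y_t\,(C_{t,H}-b_t).$$
Then $\|G_H\|_K^2\ge g^2/(w^\top\Sigma w)$.

*Part (a).* Since $B\ne0$, pole placement gives a gain $\bar K$ for which $F_{\bar K}$ has a simple eigenvalue $1$ and all other eigenvalues inside the unit disc. Let $w$ be a unit left eigenvector for the eigenvalue $1$. Stabilizability gives $B^\top w\ne0$. Put $\rho=\sqrt{1-1/h}$ and
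$$K_h=\bar K-(1-\rho)\frac{B^\top ww^\top}{\|B^\top w\|^2},\qquad r_0=\|\bar K\|+\frac1{\|B^\top w\|}.$$
Then $F=F_{K_h}$ satisfies $w^\top F=\rho w^\top$, and it agrees with $F_{\bar K}$ on the invariant subspace $w^\perp$. So $F$ is block triangular, with a fixed stable block, the scalar block $\rho$, and a bounded off-diagonal block. For large $h$ this gives $h(K_h)=h$ and $\|F^t\|\lesssim\rho^t$. Consequently
$$\|P\|\lesssim h,\qquad\|\Sigma\|\lesssim h,\qquad\Lambda^2\lesssim h^3.$$

By conditioning, we may treat the baseline as deterministic. Bessel's inequality, applied conditionally on $x_0$, gives
$$\mathbb Eg^2\ge\sum_{t<H}\mathbb E\,\psi_t(x_0)^2,\qquad\psi_t(x_0)=\mathbb E[gz_{t,1}\mid x_0].$$
Each $\psi_t$ is a polynomial of degree three, and its homogeneous cubic part is
$$\sigma_t^{-1}\rho^t(w^\top x_0)\sum_{i=t}^{H-1}(F^ix_0)^\top(Q+K_h^\top RK_h)(F^ix_0).$$
Because $\mathcal D$ has a density, the $L^2(\mathcal D)$ seminorm is a norm on the finite-dimensional space of polynomials of degree at most three. It therefore dominates, up to a constant, the value of the cubic part at $x_0=w$. Since $\|F^iw\|\ge w^\top F^iw=\rho^i$, that value is at least $\sigma_t^{-1}\rho^t\lambda_{\min}(Q)\sum_{i=t}^{H-1}\rho^{2i}$. Hence
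$$\liminf_{H\to\infty}\mathbb Eg^2\gtrsim h^2\sum_t\frac{\rho^{6t}}{v_t}\gtrsim h^2\sum_{t=h}^{2h-1}\frac1{v_t}\ge\frac{h^4}{\sum_{t=h}^{2h-1}v_t},$$
where the last step is Cauchy–Schwarz. Dividing by $\|\Sigma\|\Lambda^2\lesssim h^4$ proves (a).

The same argument shows why the radius $r$ is needed. Take $A=0$, $B=Q=R=I_2$ and $K=a\,e_1e_2^\top$ with $a$ large. Then $h(K)=1$ and $\Lambda^2\asymp a^2$. For $w=e_2$ we have $w^\top\Sigma w=W_{22}$, and the term $t=0$ gives $\mathbb Eg^2\gtrsim a^4$. Thus $\nu(K)\gtrsim a^2$.

*Part (b).* Here constants may depend on $K$, but not on $H$. Choose $w$ with $B^\top w\ne0$, and let $f_t=y_tC_{t,H}$. Regard all quantities as functions of $\xi=(x_0,\varepsilon_0,\dots,\varepsilon_{H-1})$, and let $\partial_t$ be the derivative in the first coordinate of $\varepsilon_t$. Two Gaussian integrations by parts give
$$\mathbb Eg^2=\sum_{t<H}\frac{\mathbb Ef_t^2}{v_t}+\mathbb E\sum_{t,j}\partial_t\partial_j(f_tf_j).\tag{6}$$
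With $\omega=\sum_t\partial_tf_t=\sum_ty_t\,\partial_tC_{0,H}$, the double sum equals
$$\omega^2+2\sum_tf_t\,\partial_t\omega+\sum_{t,j}\partial_jf_t\,\partial_tf_j.\tag{7}$$

By stability, the linear map $\xi\mapsto(x_t,u_t)_{t<H}$ is bounded in Euclidean norm uniformly in $H$. So $C_{t,H}$ and $\omega$ are quadratic forms in $\xi$ of bounded norm, and $\sum_ty_t^2\lesssim\|\xi\|^2$. The first two terms of (7) are therefore $O(\|\xi\|^4)$.

For the third term, take $t\le j$ and fix $\gamma\in(\rho(F),1)$. Then $\partial_jf_t=y_t\,\partial_jC_{0,H}$. The derivative $\partial_t(x_i,u_i)_{i\ge j}$ has norm $O(\gamma^{j-t})$, so $|\partial_tf_j|\lesssim\gamma^{j-t}\|\xi\|^2$. By symmetry in $(t,j)$ and Young's convolution inequality, the third term is also $O(\|\xi\|^4)$. Since $s_0<\infty$, the moment $\mathbb E\|\xi\|^4$ is bounded. The last term of (6) is thus $O(1)$.

Next, $\mathbb E[C_{t,H}\mid x_t]\ge(s_t-s_H)\operatorname{tr}R$ and $\mathbb Ey_t^2\ge v_{t-1}\|B^\top w\|^2$. By conditional Jensen, (6) tends to infinity provided that
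$$\sum_{t\ge1}s_t^2\,\frac{v_{t-1}}{v_t}=\infty.$$
The AM–GM inequality gives $\sum_{t=1}^kv_{t-1}/v_t\ge k(v_0/v_k)^{1/k}\ge kv_0/s_0$ for every $k$. Since $s_t^2$ is nonincreasing, summation by parts bounds the series below by $(v_0/s_0)\sum_{t\ge1}s_t^2=\infty$. $\square$

### (ii) Proof of Theorem 3

*Two inequalities for contractions.* Let $\Theta$ be a real $n\times n$ matrix with $\|\Theta\|\le1$ and $\rho(\Theta)^2\le1-1/h$. We claim that, for all $t\ge0$ and $y\in\mathbb R^n$,
$$\|\Theta^t\|^2\le2\cdot2^{-t/(5n^2h)},\qquad(t+1)\|\Theta^ty\|^4\le2n\sum_{j\ge0}(y^\top\Theta^jy)^2.\tag{8}$$
The second is a relative of the Bernstein-type inequalities for rational functions of Pekarskii (1984). We prove both directly.

For $|\lambda|=1$, the operator Poisson kernel satisfies
$$\Pi(\lambda):=I+\sum_{j\ge1}\big(\lambda^j\Theta^j+\bar\lambda^j(\Theta^j)^\top\big)=(I-\lambda\Theta)^{-*}(I-\Theta^\top\Theta)(I-\lambda\Theta)^{-1}\succeq0.$$
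By Parseval's identity,
$$(t+1)\|\Theta^t\|^2\le\sum_{j\ge0}\|\Theta^j\|_F^2\le\oint\|\Pi\|_F^2\le\oint(\operatorname{tr}\Pi)^2=\sum_{j\in\mathbb Z}(\operatorname{tr}\Theta^{|j|})^2\le2n^2h.$$
So $\|\Theta^t\|^2\le1/2$ at $t=\lceil4n^2h\rceil$. Submultiplicativity gives the first inequality.

By the dilation theorem (Sz.-Nagy and Foias, 1970), there is a unitary $\mathcal U$ on a Hilbert space containing $\mathbb C^n$ such that $\Theta^jy$ is the orthogonal projection of $\mathcal U^jy$ onto $\mathbb C^n$ for all $j\ge0$. Let $\mathcal G$ and $\mathcal T$ be the Gram matrices of $(\Theta^jy)_{j=0}^t$ and $(\mathcal U^jy)_{j=0}^t$. Then $0\preceq\mathcal G\preceq\mathcal T$, $\operatorname{rank}\mathcal G\le n$ and $\mathcal T_{ij}=y^\top\Theta^{|i-j|}y$. Therefore
$$(t+1)^2\|\Theta^ty\|^4\le(\operatorname{tr}\mathcal G)^2\le n\|\mathcal G\|_F^2\le n\|\mathcal T\|_F^2\le2n(t+1)\sum_{j\ge0}(y^\top\Theta^jy)^2.$$
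This proves (8).

*The gradient controls $P\Sigma^{1/2}$.* Substitute $F^\top=F_{K^*}^\top+(K-K^*)^\top B^\top$ and $B^\top PF=E-RK$ into the equation for $P$. This gives
$$P=D+F_{K^*}^\top PF,\qquad D=Q+K^{*\top}RK+(K-K^*)^\top E.$$
Hence $P=\sum_{j\ge0}(F_{K^*}^\top)^jDF^j$. Since $F^j\Sigma(F^j)^\top\preceq\Sigma$ and $\|K\|\le r$,
$$\|P\Sigma^{1/2}\|_F\lesssim\|D\Sigma^{1/2}\|_F\lesssim\sqrt{\operatorname{tr}\Sigma}+\Lambda.$$
Moreover, $\lambda_{\min}(Q)\operatorname{tr}\Sigma\le\operatorname{tr}(PW)\lesssim\|P\Sigma^{1/2}\|_F$, because $\Sigma\succeq\Sigma_0$. Solving the resulting quadratic inequality, with $\Lambda\ge1$, gives $\|P\Sigma^{1/2}\|_F\lesssim\Lambda$. Consequently
$$\sum_{j\ge0}\|PF^j\|_F^2=\operatorname{tr}\big(PS_K(I)P\big)\lesssim\Lambda^2.$$

*Conclusion.* The matrix $\Theta=P^{1/2}FP^{-1/2}$ is a contraction. For $y=P^{1/2}e_i$ we have $\Theta^ty=P^{1/2}F^te_i$ and $y^\top\Theta^jy=e_i^\top PF^je_i$. The second inequality in (8), applied for each $i$, gives
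$$V_t:=\|P^{1/2}F^t\|_F^2\lesssim\Lambda/\sqrt{t+1}.$$
Finally, $V_t\le\|\Theta^{\lceil t/2\rceil}\|^2V_{\lfloor t/2\rfloor}$, and the first inequality in (8) supplies the exponential factor. $\square$

### (iii) Proof of Theorem 4

A regular schedule is decreasing, so $\sum_{t=h}^{2h-1}v_t\le1/\ell_h$. Also $s_t\ge(t+1)v_{2t+1}\gtrsim1/\ell_t$. All the lower bounds now follow from Theorem 2.

For the upper bounds, fix $K$ with $\|K\|\le r$ and $h(K)\le h$. Below, $\eta>0$ depends only on $n$ and may decrease from line to line. Regularity gives
$$v_{\lfloor t/2\rfloor}\lesssim v_t,\qquad e^{-\eta t/h}\ell_t\lesssim\ell_h,\tag{9}$$
the latter because $\ell_t/\ell_h$ grows at most polynomially in $t/h$.

*Moments of products.* If $f$ and $f'$ are matrix-valued polynomials of degree at most two in $(x_0,z_0,\dots,z_{H-1})$, then
$$\mathbb E\big[\|f\|_F^2\|f'\|_F^2\big]\lesssim\mathbb E\|f\|_F^2\;\mathbb E\|f'\|_F^2.\tag{10}$$
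Indeed, for scalar $f$, Gaussian hypercontractivity (Janson, 1997) gives $\mathbb E[f^4\mid x_0]\le81\,\mathbb E[f^2\mid x_0]^2$. The function $\mathbb E[f^2\mid x_0]$ is a polynomial of degree at most four in $x_0$, and the $L^1(\mathcal D)$ and $L^2(\mathcal D)$ norms are equivalent on such polynomials. Thus $\mathbb Ef^4\lesssim(\mathbb Ef^2)^2$. Entrywise Cauchy–Schwarz yields (10).

*State moments.* Let $X_t=\mathbb E[x_tx_t^\top]$, $p_t=\operatorname{tr}(PX_t)$ and $\mu_t=\operatorname{tr}(\Sigma^{-1}X_t)$, so that $\sum_t\mu_t=n$. With $t'=\lfloor t/2\rfloor$,
$$X_t=F^{t-t'}X_{t'}(F^{t-t'})^\top+\sum_{j=t'}^{t-1}v_jF^{t-1-j}BB^\top(F^{t-1-j})^\top.\tag{11}$$
The first term collects $x_0$ and the noise injected before time $t'$. Each has been propagated for at least $t-t'$ steps, and $V_t$ is nonincreasing. Thus $p_t\lesssim V_{t-t'}+v_t\sum_{i<t}V_i$. Theorem 3 and (9) give
$$\frac{p_t^2}{v_t}\lesssim\Lambda^2\Big(e^{-\eta t/h}\ell_t+\frac1{\ell_t}\Big)\lesssim\Lambda^2\ell_h.\tag{12}$$
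Next, apply (8) to the contraction $\Sigma^{-1/2}F\Sigma^{1/2}$, and use $S_K(BB^\top)\preceq\Sigma/s_0$. Then (11) also gives
$$\mu_t\lesssim e^{-\eta t/h}\mu_{t'}+v_t.\tag{13}$$

*Decomposition of the estimator.* Define the martingale differences
$$a_j=2\varepsilon_j^\top Ex_j+\varepsilon_j^\top M\varepsilon_j-v_j\operatorname{tr}M.$$
The equation for $P$ gives $c_j+x_{j+1}^\top Px_{j+1}-x_j^\top Px_j=a_j+v_j\operatorname{tr}M$. Hence
$$C_{t,H}=x_t^\top Px_t-x_H^\top Px_H+\sum_{j=t}^{H-1}a_j+(s_t-s_H)\operatorname{tr}M.\tag{14}$$
Theorem 3 at $t=0$ gives $\operatorname{tr}M\lesssim\Lambda$. Therefore
$$\sum_j\frac{\mathbb Ea_j^2}{v_j}=4\operatorname{tr}(E\Sigma E^\top)+2s_0\|M\|_F^2\lesssim\Lambda^2.\tag{15}$$
Let $\bar q_j=\sum_{t<j}q_t$. We have $\mathbb E\|q_t\|_K^2=m\mu_t/v_t$, so orthogonality and monotonicity of $v_t$ give $\mathbb E\|\bar q_j\|_K^2\le mn/v_j$. By (14), with all sums over indices below $H$,
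$$G_H=\underbrace{\sum_tq_t\,x_t^\top Px_t}_{\rm I}-\underbrace{\bar q_H\,x_H^\top Px_H}_{\rm II}+\underbrace{\sum_ja_j\bar q_j}_{\rm III}+\underbrace{\sum_ja_jq_j}_{\rm IV}+\underbrace{\sum_tq_t\big((s_t-s_H)\operatorname{tr}M-b_t\big)}_{\rm V}.$$
Terms I and III are sums of martingale differences. For IV we use the triangle inequality in $L^2$ and then Cauchy–Schwarz. With (10), (12) and (15), we obtain
$$\begin{aligned}
\mathbb E\|{\rm I}\|_K^2&\lesssim\sum_t\mu_t\frac{p_t^2}{v_t}\lesssim\Lambda^2\ell_h,&\qquad
\mathbb E\|{\rm II}\|_K^2&\lesssim\frac{p_H^2}{v_H},\\
\mathbb E\|{\rm III}\|_K^2&\lesssim\sum_j\frac{\mathbb Ea_j^2}{v_j}\lesssim\Lambda^2,&
\mathbb E\|{\rm IV}\|_K^2&\lesssim\Big(\sum_j\sqrt{\mu_j\,\mathbb Ea_j^2/v_j}\Big)^2\lesssim\Lambda^2.
\end{aligned}$$
The first bound in (12) gives $\limsup_Hp_H^2/v_H\lesssim\Lambda^2$. It remains to treat V.

*Exact critic.* Terms I and V cancel, which proves (c).

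*Paired estimator.* Apply (14) to the second rollout. By (12), (15) and monotonicity of $v_t$,
$$\mathbb E\big((s_t-s_H)\operatorname{tr}M-b_t\big)^2\lesssim p_t^2+p_H^2+\sum_{j\ge t}\mathbb Ea_j^2\lesssim\Lambda^2\ell_hv_t.$$
Conditionally on that rollout, V is a sum of martingale differences. Hence $\mathbb E\|{\rm V}\|_K^2\lesssim\Lambda^2\ell_h\sum_t\mu_t$, which proves (a).

*Plain estimator.* Copson's inequality (Hardy et al., 1952, Theorem 331) gives $\sum_ts_t^2\le4\sum_t((t+1)v_t)^2=4\sum_t\ell_t^{-2}<\infty$. Since $s_t$ decreases, $(t+1)s_t^2\lesssim1$, that is, $s_t^2/v_t\lesssim\ell_t$. By (13) and (9),
$$\mathbb E\|{\rm V}\|_K^2\lesssim\Lambda^2\sum_t\frac{s_t^2\mu_t}{v_t}\lesssim\Lambda^2\sum_t\big(e^{-\eta t/h}\ell_t\,\mu_{\lfloor t/2\rfloor}+s_t^2\big)\lesssim\Lambda^2\ell_h.$$
This proves (b). $\square$

### (iv) Proof of Theorem 5 and Corollary 6

Suppose that $\phi$ is attained with a baseline independent of the rollout. By Theorem 2(a),
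$$s_h\ge\sum_{t=h}^{2h-1}v_t\gtrsim\frac1{\phi(h)}\qquad\text{for all large }h.$$
Summing the second inequality over $h=2^k$ gives $\sum_k1/\phi(2^k)<\infty$. By Cauchy condensation, this is the condition in (b). For the plain estimator, Theorem 2(b) also forces $\sum_hs_h^2<\infty$, which gives the condition in (a).

Conversely, assume the condition in (b). It follows from the condition in (a) by Cauchy–Schwarz. The sequence (3) satisfies $\sum_tv_t\le2\sum_i1/(i\phi(i))<\infty$, so it is a schedule. Moreover,
$$\frac1{\ell_{h-1}}=\frac1h\sum_{i=1}^h\frac1{\phi(i)}.$$
Hence $\ell_t$ is nondecreasing, and $\ell_h\le\ell_{2h-1}\le2\ell_{h-1}\le2\phi(h)$. The schedule is thus regular, and Theorem 4(a) proves (b). Under the condition in (a), Hardy's inequality (Hardy et al., 1952, Theorem 326) gives $\sum_t\ell_t^{-2}\le4\sum_h\phi(h)^{-2}<\infty$. Theorem 4(b) then proves (a).

Corollary 6 is Theorem 4 with $\ell_t=\sigma^{-2}(t+1)^{2\alpha-1}$. $\square$

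### (v) Proof of Theorem 7

Let $U=L^\top ML/J_\pi=Y+\kappa I$, so that $J_\mu=(1-\operatorname{tr}U)J_\pi$. Using $\kappa m=1/2$, we obtain $\Phi=\Psi(K)+\chi(U)$, where
$$\Psi(K)=\tfrac12\log J_\mu(K)+\kappa\log\det M_K,\qquad\chi(U)=-\tfrac12\log(1-\operatorname{tr}U)-\kappa\log\det U.$$
For fixed $K$, the matrix $U$ ranges over all positive definite matrices of trace less than one. The function $\chi$ is convex and is stationary at $\kappa I$. Both terms of $\Psi$ are minimized at $K^*$, because $P_K\succeq P_{K^*}$. Thus $\Phi^*=\Psi(K^*)+\chi(\kappa I)$, and the first inequality follows.

The second inequality is immediate if $\|Y\|_F>\kappa/2$. Otherwise,
$$U\succeq\tfrac\kappa2I,\qquad\operatorname{tr}U\le\tfrac34,\qquad J_\pi\le4J_\mu.\tag{16}$$
Taylor's theorem then gives $\chi(U)-\chi(\kappa I)\lesssim\|Y\|_F^2$. Concavity of $\log$ and $\log\det$ gives $\Psi(K)-\Psi(K^*)\lesssim J_\mu-J_\mu^*$. By (1) and (16),
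$$J_\mu-J_\mu^*\lesssim\operatorname{tr}(E^\top M^{-1}E)=J_\pi\operatorname{tr}(Z^\top U^{-1}Z)\lesssim J_\mu\|Z\|_F^2.$$
Since $\min\{1,J_\mu-J_\mu^*\}\lesssim(J_\mu-J_\mu^*)/J_\mu$, the claim follows. $\square$

### (vi) Proof of Theorem 8

Fix $K\in\mathcal S$, an invertible $L$ and an accuracy $\theta\in(0,\kappa/4]$. Let
$$W=I+BLL^\top B^\top,\qquad\widehat W=\widehat\Sigma-F\widehat\Sigma F^\top,$$
so that $J_\pi=\operatorname{tr}(PW)+\operatorname{tr}(L^\top RL)$.

*Step 1: estimation.* Suppose that $N\gtrsim\theta^{-2}\log^5(2T/\delta)$ and $H-2\gtrsim J_\mu\log((2+J_\mu)/\theta)$, with sufficiently large constants. We claim that, with probability at least $1-\delta/T$,
$$\|\widehat Z-Z\|_F\le\theta,\qquad\|\widehat Y-Y\|_F\le\theta,\tag{17}$$
and, if $\|Y\|_F\le\kappa/2$, also
$$\|W^{-1/2}\widehat WW^{-1/2}-I\|\le\theta.\tag{18}$$

With $\xi=(x_0,z)$, the untruncated cost is
$$C_\infty=\xi^\top\begin{pmatrix}P&E^\top L\\L^\top E&L^\top ML\end{pmatrix}\xi.$$
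This matrix is positive semidefinite with trace $J_\pi$. Hence $C_\infty\le J_\pi\|\xi\|^2$ and $\|Z\|_F\le1/2$. The Gaussian moment formulas give
$$\mathbb EC_\infty=J_\pi,\qquad\mathbb E[C_\infty zx_0^\top]=2L^\top E,\qquad\mathbb E[C_\infty(zz^\top-I)]=2L^\top ML.$$
For $p\ge2$, the entries of $\xi\xi^\top$, $C_\infty/J_\pi$ and $C_\infty\xi\xi^\top/J_\pi$ have $L^p$ norms $\lesssim p^2$. The Marcinkiewicz–Zygmund inequality bounds the $L^p$ error of a mean of $N$ independent copies by $O(\sqrt{p/N})$ times that norm. By Markov's inequality with $p\asymp\log(2T/\delta)$, all these batch means are within a small multiple of $\theta$ of their expectations, with probability at least $1-\delta/T$. The truncation error satisfies
$$0\le C_\infty-C_{0,H}=x_H^\top Px_H\le\big(1-\lambda_{\min}(Q)/J_\mu\big)^{H-1}C_\infty.\tag{19}$$
Together these prove (17).

Now suppose that $\|Y\|_F\le\kappa/2$. Since
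$$K^\top MK=K^\top RK+(F-A)^\top P(F-A)\preceq2P+2A^\top PA,$$
the bounds (16) give $\frac\kappa2J_\pi\|L^{-1}K\|^2\le2(1+\|A\|^2)J_\mu$. Also $W\succeq I$ and $\|W^{-1/2}BL\|\le1$. Therefore
$$\|W^{-1/2}F\|\le\|A\|+\|L^{-1}K\|\lesssim1.$$
Telescoping the definition of $\widehat W$ yields
$$\widehat W-W=(\overline{x_0x_0^\top}-I)+F\,\overline{x_0z^\top}\,(BL)^\top+BL\,\overline{zx_0^\top}\,F^\top+BL\,(\overline{zz^\top}-I)(BL)^\top-\overline{x_Hx_H^\top}.$$
After multiplication by $W^{-1/2}$ on both sides, the first four terms have norm $\lesssim\|\overline{\xi\xi^\top}-I\|$. The last is a small multiple of $\theta$, by (19), $P\succeq Q$ and $J_\pi\le4J_\mu$. This proves (18).

*Step 2: gain update.* In Steps 2 and 3, $O(\cdot)$ hides only absolute constants, and $\zeta\le1/8$. Suppose the event of Step 1 holds and the gain is updated. Put $\gamma=\|\widehat Z\|_F\le1$. The selection rule and (17) give $\|Y\|_F\le\kappa/2$, so (18) applies. Thus $W/2\preceq\widehat W\preceq2W$ and $\widehat\Sigma=S_K(\widehat W)\succ0$.

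For $|\lambda|=1$, let $\mathcal R=(I-\lambda F)^{-1}$ and $\Xi=\widehat W^{1/2}\widehat\Sigma^{-1}\mathcal R\widehat W^{1/2}$. The classical return-difference computation gives
$$\mathcal R\widehat W\mathcal R^*=\mathcal R\widehat\Sigma+\widehat\Sigma\mathcal R^*-\widehat\Sigma.$$
Hence $\Xi\Xi^*\preceq\Xi+\Xi^*$, so $\|\Xi\|\le2$ regardless of the stability margin.

Let $\Delta=-\zeta L\widehat Z\widehat\Sigma^{-1}$, so that $\Delta\mathcal R\widehat W^{1/2}=-\zeta L\widehat Z\widehat W^{-1/2}\Xi$. Define
$$\mathcal A=\lambda\widehat W^{-1/2}B\Delta\mathcal R\widehat W^{1/2},\qquad\mathcal B=\begin{pmatrix}0\\R^{1/2}\Delta\mathcal R\widehat W^{1/2}\end{pmatrix}.$$
Then $\|\mathcal A\|\le4\zeta\gamma\le1/2$ and $\|\mathcal B\|_F\le4\zeta\gamma\sqrt{J_\pi}$. For $\tau\in[0,1]$,
$$(I-\lambda F_{K+\tau\Delta})\,\mathcal R\widehat W^{1/2}=\widehat W^{1/2}(I-\tau\mathcal A),$$
and the right side is invertible. No eigenvalue of $F_{K+\tau\Delta}$ meets the unit circle, so the whole segment lies in $\mathcal S$. The same identity gives
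$$\mathcal H_\tau:=\begin{pmatrix}Q^{1/2}\\R^{1/2}(K+\tau\Delta)\end{pmatrix}(I-\lambda F_{K+\tau\Delta})^{-1}\widehat W^{1/2}=(\mathcal H_0+\tau\mathcal B)(I-\tau\mathcal A)^{-1}.$$
By Parseval's identity,
$$\mathcal P_\tau:=\widehat W^{1/2}P_{K+\tau\Delta}\widehat W^{1/2}=\oint\mathcal H_\tau^*\mathcal H_\tau,\qquad\oint\|\mathcal H_0\|_F^2\le2J_\pi.$$
For $j\le2$, the $j$th derivative of $\mathcal H_\tau$ in $\tau$ has $L^2$ Frobenius norm $O((\zeta\gamma)^j\sqrt{J_\pi})$. So the $j$th derivative of $\mathcal P_\tau$ has trace norm $O((\zeta\gamma)^jJ_\pi)$. By (1),
$$\operatorname{tr}\mathcal P_0'=2\operatorname{tr}(\Delta\widehat\Sigma E^\top)=-2\zeta J_\pi\langle\widehat Z,Z\rangle.$$
The change in $J_\pi$ equals $\operatorname{tr}\big((\mathcal P_1-\mathcal P_0)\widehat W^{-1/2}W\widehat W^{-1/2}\big)$, and (18) gives $\|\widehat W^{-1/2}W\widehat W^{-1/2}-I\|\le2\theta$. Write $\Phi^+$ for the value after the update. Taylor's theorem, (17) and $\log(1+x)\le x$ yield
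$$\Phi^+-\Phi\le-\zeta\gamma^2+O(\zeta\theta\gamma+\zeta^2\gamma^2).\tag{20}$$

*Step 3: covariance update.* Suppose instead that $L$ is updated, and put $\gamma=\|\widehat Y\|_F$. Since $\|\widehat Y\|\le2$, we have $e^{-\zeta\widehat Y}\preceq I-\zeta\widehat Y+\zeta^2\gamma^2I$. Therefore
$$\Phi^+-\Phi\le\operatorname{tr}\big(U(e^{-\zeta\widehat Y}-I)\big)+\kappa\zeta\operatorname{tr}\widehat Y\le-\zeta\langle Y,\widehat Y\rangle+\zeta^2\gamma^2.$$
So (20) holds in this case too.

*Step 4: recursion.* For a small absolute constant $\zeta$, (20) gives $\Phi^+-\Phi\le-\zeta\gamma^2/2+O(\theta^2)$. In both cases $\gamma\ge\max\{\|\widehat Z\|_F,\|\widehat Y\|_F\}/(8m)$. Let $d_k=\Phi(K_k,L_k)-\Phi^*$. By (17) and Theorem 7, there are plant constants $\eta_1\in(0,1/2)$ and $\eta_2>0$ such that
$$d_{k+1}\le d_k-2\eta_1\min\{1,d_k\}+\eta_2\theta_k^2.$$
Since $L_0=I$, we have $d_0\le\beta_0:=\log J_0+\eta_3$ for a large enough plant constant $\eta_3$. Define
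$$\beta_{k+1}=\beta_k-\eta_1\min\{1,\beta_k\},\qquad\theta_k^2=\min\Big\{\frac{\eta_1}{\eta_2},\frac{\kappa^2}{16}\Big\}\min\{1,\beta_k\}.$$
Let $T$ be the first positive index with $\beta_T\le\frac12\log(1+\epsilon/J_\mu^*)$. With sufficiently large constants, take
$$N_k\asymp\theta_k^{-2}\log^5(2T/\delta),\qquad H_k\asymp e^{2\beta_k}\big(1+\beta_k+\log(1/\theta_k)\big).$$

Suppose that $K_k\in\mathcal S$ and $d_k\le\beta_k$. Theorem 7 gives $J_\mu(K_k)\le J_\mu^*e^{2\beta_k}$, so Step 1 applies conditionally on the past. On its event, $K_{k+1}\in\mathcal S$. Also $d_{k+1}\le\beta_{k+1}$, because $d\mapsto d-2\eta_1\min\{1,d\}$ is nondecreasing. By induction and a union bound, with probability at least $1-\delta$ all gains are stabilizing and $J_\mu(K_T)\le J_\mu^*+\epsilon$.

Finally, $\beta_k$ decreases by the constant $\eta_1$ for $\lesssim\log J_0$ iterations, and then geometrically for $\lesssim\log(1/\epsilon)$ iterations. Summing $1$, $N_k$ and $N_kH_k$ over these two phases gives the stated bounds. $\square$
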